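# On the Attainable Bid Curves and Price Responses of Ramp-Constrained Storage under I.I.D. Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which bid curves and which price responses an optimally operated storage device can display as the price distribution varies. The device is a price taker with a symmetric ramp limit, a capacity equal to an integer $n$ times that limit, and no holding cost or leakage. It maximizes long-run average profit under bounded i.i.d. prices, which may be negative. For a lossless device and every $n$, we characterize the attainable bid curves, and the attainable average responses with randomized ties, by explicit inequalities. The alternating sum of the bids equals the value of storage when $n$ is even and the mean price when $n$ is odd. A continuous curve is a uniform limit of average responses if and only if it falls from full charging to full discharging at a rate whose inverse square root is convex. For a fixed price distribution with positive density at its median, the response approaches a Student $t_3$ profile at the median as $n\to\infty$, with peak slope proportional to energy capacity. When conversion losses and aging costs are allowed, the attainable bid curves are exactly the strictly decreasing ones with log-convex gaps.

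## 1. Introduction

A system operator does not see the price forecast of a storage owner. It can see the prices at which the owner is willing to trade at each state of charge, and how much the device buys or sells on average at each price. An operator who wants to audit the bids, or to fit a demand curve to the response, needs to know which shapes are consistent with optimal operation.

Faghih, Roozbehani and Dahleh (2012) derived the optimal policy of ramp-constrained storage under independent prices. They computed its buy/sell boundary for log-normal and uniform prices, and observed that the distribution had little effect on it. They also simulated the average response and found an S-shaped curve that is steep near the mean price. These experiments suggest an inverse question. *As the price distribution ranges over all possibilities, which boundaries and which response curves occur, and what do they reveal?* We answer this question for the stationary version of their model.

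Two lines of work are related. The first goes from a price model to a policy. Secomandi (2010) established the threshold structure under injection and withdrawal limits. Chen, Li and Tong (2024) study markets with state-dependent bids, and Lee and Sun (2025) compute bid curves by dynamic programming. Closest in motivation are Qin, Lestas and Xu (2024), who bound how high the bids of a competitive device can be. Our conditions concern the shape of the whole curve. They are necessary and sufficient, in the spirit of the revealed preference test of Afriat (1967).

The second line compares online profit with a benchmark. It includes the trading prophet inequalities of Correa et al. (2023) and Aggarwal et al. (2026), and the stationary guarantees of Cohen (2026). Anunrojwong, Kumar and Kumar (2026) identify the median as the shadow price of the fluid problem and show that the distribution near the median governs regret. To our knowledge, neither line describes the set of attainable curves.

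Our contributions rest on a geometric fact: the thresholds are the centers of $n$ adjacent intervals that fill a window around the mean price, and the half-width of the window is the value of storage. From this we obtain exact descriptions of the attainable bid curves and response curves for every $n$. We then prove an inverse-square law for the response, with an error bound valid for all distributions and capacities. This law identifies all continuous limits of response curves and gives a universal profile for long-duration storage. Finally, we treat losses and aging, whose effect on the response was left open by Faghih et al.

Section 2 sets up the model. Section 3 characterizes the attainable curves, Section 4 studies price elasticity, and Section 5 adds losses and aging. Section 6 concludes. All proofs are in the Appendix.

## 2. A Stationary Model of Storage

### 2.1. Notation

We write $x^+=\max(x,0)$. A positive sequence $(d_i)$ is *log-convex* if $d_i^2\le d_{i-1}d_{i+1}$ whenever all three terms are defined.

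### 2.2. The Model

**The Device.** The ramp limit is $\bar v$ and the capacity is $\bar s=n\bar v$, where $n\ge1$ is an integer. We choose units with $\bar v=1$. The state starts at $0$ and obeys $s_{k+1}=s_k+v_k\in[0,n]$, with $|v_k|\le1$. Until Section 5 there are no losses.

**The Price.** The prices $\lambda_k$ are independent copies of a bounded, non-constant real random variable $\lambda$ with distribution function $F$ and mean $\mu$. The owner sees $\lambda_k$ before choosing $v_k$ and pays $\lambda_kv_k$.

**The Value.** The value of storage $V$ is the optimal long-run expected profit per stage.

Put
$$P(x)=\mathbf E(x-\lambda)^+,\qquad C(x)=\mathbf E(\lambda-x)^+ .$$
We use the conventions $t_0=+\infty$, $t_{n+1}=-\infty$ and $C(t_0)=P(t_{n+1})=0$.

**Lemma 1.** *There is exactly one pair consisting of a number $\gamma$ and a sequence $t_1\ge\dots\ge t_n$ such that*
$$P(t_{i+1})+C(t_i)=\gamma,\qquad i=0,\dots,n. \tag{1}$$
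*It satisfies $\gamma=V$, $t_1>\dots>t_n$, and $P(t_i),C(t_i)>0$ for $1\le i\le n$. In state $i$ it is optimal to buy one unit if $\lambda<t_{i+1}$, to sell one unit if $\lambda>t_i$, and to idle in between.*

This is the stationary form of the policy of Faghih et al. Recursions like (1) are familiar from the control of birth–death queues (George and Harrison 2001).

**Definition 1.** The sequence $t=(t_1,\dots,t_n)$ is the *bid curve*: $t_i$ is the marginal value of the $i$th stored unit. Its *gaps* are $d_i=t_i-t_{i+1}$ for $1\le i\le n-1$. Its *bands* are $I_i=(t_{i+1},t_i)$ for $0\le i\le n$.

At a price equal to $t_i$ the owner is indifferent. We let such a price count as below $t_i$ with a fixed probability $\theta_i\in[0,1]$, and as above it otherwise. Faghih et al. use $\theta_i=1$. Set
$$u_i=\Pr(\lambda<t_i)+\theta_i\Pr(\lambda=t_i)\in(0,1).$$
The state is an irreducible birth–death chain. Its stationary law $\pi=(\pi_0,\dots,\pi_n)$ satisfies $\pi_{i-1}u_i=\pi_i(1-u_i)$, that is,
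$$u_i=\frac{\pi_i}{\pi_{i-1}+\pi_i}. \tag{2}$$

**Definition 2.** Let $B(x)$ and $S(x)$ be the stationary probabilities of buying and of selling when the current price is $x$. The *response curve* is $r=B-S$. Thus
$$B(x)=\sum_{i<k}\pi_i,\qquad S(x)=\sum_{i>k}\pi_i\qquad(x\in I_k). \tag{3}$$
We write $M=\max_i\pi_i$.

The response curve is a decreasing staircase. It drops by $\pi_{i-1}+\pi_i$ at $t_i$ and equals $\pi_0-1$ on $I_0$. Knowing $r$ is therefore the same as knowing the pair $(t,\pi)$. The largest step of $r$ lies between $M$ and $2M$.

## 3. Characterization of the Attainable Curves

### 3.1. What the Bids Reveal

The central object is the convex function
$$\delta(x)=\mathbf E|\lambda-x|-V .$$
We write $\delta_i=\delta(t_i)$.

**Theorem 1.** *The numbers $\delta_i$ are positive. The intervals $[t_i-\delta_i,\,t_i+\delta_i]$, $i=1,\dots,n$, have disjoint interiors, and their union is $[\mu-V,\,\mu+V]$. Consequently,*
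$$t_1-t_2+t_3-\dots+(-1)^{n-1}t_n=\begin{cases}V,& n\text{ even},\\ \mu,& n\text{ odd}.\end{cases} \tag{4}$$

For even $n$, an observer can thus read the owner's expected profit from the bids without knowing the price distribution. For example, uniform prices on $[0,1]$ and $n=2$ give $t_1=2-\sqrt2$, $t_2=\sqrt2-1$ and $V=3-2\sqrt2$. The practice of encoding a distribution by the graph of $\mathbf E|\lambda-x|$ comes from one-dimensional potential theory (Chacon and Walsh 1976).

### 3.2. Necessary and Sufficient Conditions

For $i<j$ with $j-i$ odd, put
$$D_{ij}=d_i-d_{i+1}+\dots+d_{j-1}.$$

**Theorem 2.** *Let $t_1>\dots>t_n$ be real numbers.*

*(i) Let $\pi$ be a positive probability vector on $\{0,\dots,n\}$. Define $u_i$ by (2), and set*
$$K_i=\min\{(1-u_i)d_{i-1},\;u_id_i\},\qquad d_0=d_n=\infty .$$
*The pair $(t,\pi)$ arises from some price distribution and tie probabilities if and only if*
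$$D_{ij}\le K_i+K_j\qquad\text{for all }1\le i<j\le n\text{ with }j-i\text{ odd}. \tag{5}$$

*(ii) Set $H_i=d_{i-1}d_i/(d_{i-1}+d_i)$ for $2\le i\le n-1$. The sequence $t$ is the bid curve of some price distribution if and only if*
$$D_{ij}\le H_i+H_j\qquad\text{for all }2\le i<j\le n-1\text{ with }j-i\text{ odd}. \tag{6}$$

*In both cases a distribution on at most $n+2$ points suffices.*

**Corollary 1.** *The gaps of every bid curve are log-convex. Moreover,*
$$F(t_{i+1})\le\frac{d_{i-1}}{d_{i-1}+d_i}\le F(t_{i-1}),\qquad 2\le i\le n-1 .$$

In particular, once the gaps start to widen they never narrow again, however many modes the price distribution has. The second statement shows that neighboring gaps locate the quantiles of the owner's forecast.

**Remark 1.** These restrictions come from stationarity. Over a finite horizon with time-varying distributions, any decreasing sequence can be the bid curve at a given stage. It suffices to take deterministic future prices $t_1,\dots,t_{n-1}$ and a salvage value $t_n$.

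**Remark 2.** The distributions constructed for Theorem 2 may involve negative prices. If prices must be nonnegative, the conditions remain necessary, and they are sufficient after a large enough constant is added to all bids.

## 4. Characterization of the Price Elasticity

### 4.1. An Inverse-Square Law

Let $\mathcal R$ be the class of functions
$$R(x)=\int_x^\infty\rho-\int_{-\infty}^x\rho ,$$
where $\rho$ is a probability density and $\rho^{-1/2}:\mathbb R\to(0,\infty]$ is convex. Such densities are called $(-1/2)$-concave. They were studied by Borell (1975), and they also appear as a regularity condition in mechanism design (Ewerhart 2013).

**Theorem 3.** *(i) For every $n$, price distribution and choice of tie probabilities, $\delta$ is positive on $\mathbb R$ and $\delta^{-2}$ is integrable. Define*
$$\Psi(x)=\int_x^\infty\delta^{-2}\Big/\int_{-\infty}^{\infty}\delta^{-2}. \tag{7}$$
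*Then $2\Psi-1\in\mathcal R$ and*
$$\sup_x\big|r(x)-(2\Psi(x)-1)\big|\le 11M .$$

*(ii) A continuous function on $\mathbb R$ is a uniform limit of response curves, with $n$ and $F$ allowed to vary, if and only if it belongs to $\mathcal R$.*

Part (i) says that, up to a fixed multiple of its largest step, the response falls at a rate proportional to
$$\frac1{(\mathbf E|\lambda-x|-V)^2}.$$
This rate is greatest at the median price. The bound is informative when the steps are small, while Theorem 2 is exact for all $n$.

Part (ii) tells an operator which smooth demand models can describe a single device. Logistic, probit, arctangent and clipped linear curves can. A curve with two separate steep regions cannot, and neither can one that approaches $\pm1$ more slowly than $1/|x|$.

### 4.2. Long-Duration Storage

Define
$$T(z)=\frac2\pi\Big(\arctan z+\frac z{1+z^2}\Big).$$
Then $T'(z)/2=2/(\pi(1+z^2)^2)$ is a rescaled Student density with three degrees of freedom.

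**Theorem 4.** *Fix a price distribution such that $F(m)=1/2$ and $F$ has a derivative $f>0$ at $m$. As $n\to\infty$, we have $M\to0$ and*
$$\sup_x\Big|r(x)+T\Big(\frac{2fn}{\pi}(x-m)\Big)\Big|\to0 .$$

In the limit, the response depends on the price distribution only through $m$ and $f$. This is consistent with the weak dependence seen by Faghih et al. The transition is at the mean for $n=1$, by (4), and it moves to the median as $n$ grows.

In physical units, the limiting curve has peak slope of magnitude
$$\frac{8}{\pi^2}\,f\,\bar s ,$$
which does not involve the ramp limit. Thus the value of storage saturates below $\bar v\,\mathbf E|\lambda-m|$, while its price sensitivity keeps growing linearly in capacity.

**Remark 3.** Faghih et al. simulate $n=5$ with log-normal prices of mean $52$ and standard deviation $22$. With firm demand $\bar v$, they report an elasticity of $-3.6$. The limiting formula, with truncation ignored, gives about $-4.0$. Since $n$ is small, this is only a rough check.

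**Remark 4.** The Student profile can be anticipated from Brownian motion conditioned to stay in an interval, which has cotangent drift and a sine-squared stationary law (Knight 1969). Our proof uses no diffusion approximation.

## 5. Implications of Conversion Losses and Aging

Suppose now that storing one unit costs $a_k$ and removing one unit earns $b_k\le a_k$. The pairs $(a_k,b_k)$ are bounded and i.i.d., and the ramp limit applies to the change in stored energy. We assume $\operatorname{ess\,inf}a<\operatorname{ess\,sup}b$, since otherwise no round trip is profitable. Conversion losses under nonnegative prices give $a=\lambda/\eta_1$ and $b=\eta_2\lambda$, with $\eta_1,\eta_2\in(0,1]$. An aging cost $\kappa$ per unit moved gives $a=\lambda+\kappa$ and $b=\lambda-\kappa$.

Redefine
$$P(x)=\mathbf E(x-a)^+,\qquad C(x)=\mathbf E(b-x)^+,\qquad\delta=P+C-V .$$
Lemma 1 remains valid, with the policy that buys if $a\le t_{i+1}$ and sells if $b>t_i$. Formula (3) now gives the probability $B$ of buying as a function of $a$, and the probability $S$ of selling as a function of $b$.

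**Theorem 5.** *(i) Let $n\ge2$. A sequence $t_1>\dots>t_n$ is the bid curve of some such device if and only if its gaps are log-convex. In that case it is attainable with any prescribed aging cost $\kappa\ge(t_1-t_n)/2$.*

*(ii) The function $\delta$ is convex and positive. With $\Psi$ defined by (7),*
$$\sup|B-\Psi|\le8M,\qquad\sup|S-(1-\Psi)|\le8M .$$

*(iii) Fix $F$ and an aging cost $\kappa>0$. Suppose that $F(m-\kappa)=1-F(m+\kappa)=p_*>0$, and that $F$ has derivatives at $m\pm\kappa$ with average $\bar f>0$. Put $\omega_n=\pi p_*/(n\bar f)$. As $n\to\infty$, the response $r(x)=B(x+\kappa)-S(x-\kappa)$ satisfies*
$$\sup_x\Big|r(x)+\tfrac12T\Big(\frac{x-m+\kappa}{\omega_n}\Big)+\tfrac12T\Big(\frac{x-m-\kappa}{\omega_n}\Big)\Big|\to0 .$$

**Remark 5.** Within this model, the bids alone can prove that a device has losses or aging costs. The curve $(59,58,57,56,54,50)$ has the log-convex gaps $(1,1,1,2,4)$, so it is attainable. It violates (6), because $D_{25}=2>11/6=H_2+H_5$. No price distribution makes it optimal for a lossless device.

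**Remark 6.** Faghih et al. expected aging to confine high elasticity to a narrow range of prices. For long-duration storage, part (iii) shows that aging splits the transition into two narrow transitions of half the height, a distance $2\kappa$ apart. Each has peak slope $2n\bar f/(\pi^2p_*)$. This exceeds the slope in Theorem 4 exactly when $\bar f>4p_*f$. For uniform prices the condition is $p_*<1/4$.

## 6. Conclusion

Under i.i.d. prices, optimal operation restricts the observable behavior of ramp-constrained storage, even when the price distribution is unknown. For a lossless device we described the attainable bid curves and response curves exactly, identified their continuous limits, and showed that the bids disclose either the profit or the mean price. Log-convexity of the gaps and the inverse-square law survive losses and aging.

Our arguments use the symmetric ramp limit and the average-profit criterion. We have not determined which restrictions remain under unequal ramp limits, discounting or correlated prices.

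## Appendix

For the lossless model we use the identities
$$P(x)=\int_{-\infty}^xF,\qquad C(x)=\int_x^\infty(1-F),\qquad P(x)-C(x)=x-\mu .$$

### Proof of Lemma 1

*Verification.* Given a solution of (1), let $h$ be a continuous function on $[0,n]$ with slope $t_i$ on $[i-1,i]$. It is concave. For each price, the function
$$s\mapsto\max\{-\lambda v+h(s+v):|v|\le1,\ s+v\in[0,n]\}$$
is a sup-convolution of concave piecewise linear functions with integer breakpoints. It is therefore linear between integers. At $s=i$ it equals $h(i)+(t_{i+1}-\lambda)^++(\lambda-t_i)^+$, and the stated policy attains this value. By (1), its expectation is $h(s)+\gamma$ for all $s$. This is the average-reward Bellman equation. Since $h$ is bounded, $\gamma=V$ and the policy is optimal.

*Existence.* Let the prices lie in $[\alpha,\beta]$. The continuous map
$$t_i\mapsto\mathbf E\operatorname{median}(t_{i+1},\lambda,t_{i-1})=\mu+P(t_{i+1})-C(t_{i-1})$$
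sends the set $\{\beta\ge t_1\ge\dots\ge t_n\ge\alpha\}$ into itself. By Brouwer's theorem it has a fixed point. Since $t_i=\mu+P(t_i)-C(t_i)$, the fixed point satisfies $P(t_{i+1})+C(t_i)=P(t_i)+C(t_{i-1})$ for $1\le i\le n$. This is (1).

*Strictness.* For any solution, put $\delta_i=P(t_i)+C(t_i)-V$. Equation (1) gives
$$\delta_i=P(t_i)-P(t_{i+1})=C(t_i)-C(t_{i-1})\ge0 .$$
Hence
$$P(t_i)=\sum_{k\ge i}\delta_k,\qquad C(t_i)=\sum_{k\le i}\delta_k,\qquad V=\sum_k\delta_k, \tag{A.1}$$
and, for $1\le i\le n-1$,
$$\delta_i=\int_{I_i}F,\qquad\delta_{i+1}=\int_{I_i}(1-F),\qquad\delta_i+\delta_{i+1}=d_i. \tag{A.2}$$
If all $\delta_i$ vanished, then $P(t_1)=C(t_1)=0$ and the price would be constant. If $\delta_i=0<\delta_{i+1}$, then $F$ vanishes on the nonempty band $I_i$, so $P(t_i)=0$, contradicting (A.1). If $\delta_i>0=\delta_{i+1}$, then likewise $C(t_{i+1})=0$, again contradicting (A.1). So every $\delta_i$ is positive, and the strict inequalities follow.

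*Uniqueness.* The function $P$ is strictly increasing where it is positive. The equations $P(t_{i+1})=V-C(t_i)$ therefore determine $t_1,t_2,\dots,t_n$ in turn. ∎

### Proof of Theorem 1

Positivity was just shown. By (A.2), $t_i-\delta_i=t_{i+1}+\delta_{i+1}$ for $1\le i\le n-1$. Call this point $y_i$, and put $y_0=t_1+\delta_1$ and $y_n=t_n-\delta_n$. By (A.1),
$$t_1-\mu=P(t_1)-C(t_1)=V-\delta_1,\qquad t_n-\mu=\delta_n-V .$$
So $y_0=\mu+V$ and $y_n=\mu-V$, which proves the claim about the intervals. Since $t_i=(y_{i-1}+y_i)/2$, the alternating sum telescopes to $(y_0+(-1)^{n-1}y_n)/2$. This gives (4). ∎

### Proof of Theorem 2

*Step 1: a linear system.* We claim that $(t,\pi)$ is attainable if and only if there are real numbers $\delta_1,\dots,\delta_n$ with
$$\delta_i+\delta_{i+1}=d_i,\qquad u_{i+1}\le\delta_i/d_i\le u_i\qquad(1\le i\le n-1). \tag{A.3}$$
Necessity follows from (A.2), because $u_{i+1}\le F\le u_i$ on $I_i$.

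Conversely, assume (A.3). For $n\ge2$ it forces all $\delta_i>0$, since $0<u_i<1$. For $n=1$ take any $\delta_1>0$. Define
$$F(x)=\begin{cases}u_n,& t_n-\delta_n/u_n\le x<t_n,\\ \delta_i/d_i,& t_{i+1}\le x<t_i,\quad1\le i\le n-1,\\ u_1,& t_1\le x<t_1+\delta_1/(1-u_1),\end{cases}$$
with $F=0$ to the left of these intervals and $F=1$ to the right. By (A.3), this is the distribution function of a non-constant variable with at most $n+2$ values. Integration gives $P(t_i)=\sum_{k\ge i}\delta_k$ and $C(t_i)=\sum_{k\le i}\delta_k$. Hence (1) holds, and $t$ is the bid curve. Also $F(t_i-)\le u_i\le F(t_i)$, so suitable tie probabilities produce the given $u_i$, and hence $\pi$.

*Step 2: elimination.* Given the equations in (A.3), its inequalities are equivalent to $\delta_i\le K_i$ for all $i$. The solutions of the equations form a line $\delta_i=\delta_i^0+(-1)^iz$, $z\in\mathbb R$. An upper bound on $\delta_i$ bounds $z$ from above when $i$ is even and from below when $i$ is odd. Such bounds are jointly feasible exactly when every pair of opposite parity is feasible. For such a pair, $\delta_i+\delta_j=D_{ij}$ for all $z$, so the pair is feasible exactly when $D_{ij}\le K_i+K_j$. This proves (i).

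*Step 3: bid curves.* For $2\le i\le n-1$, the maximum of $\min\{(1-u)d_{i-1},ud_i\}$ over $u$ is $H_i$. It is attained at $u=d_{i-1}/(d_{i-1}+d_i)$. Thus $K_i\le H_i$, and (5) implies (6).

Conversely, assume (6). The case $n=1$ is covered by (i). For $n\ge2$, the elimination in Step 2 gives a solution of $\delta_i+\delta_{i+1}=d_i$ with $\delta_i\le H_i$ for $2\le i\le n-1$. If $n\ge4$, this solution is positive: every index has a neighbor $k\in\{2,\dots,n-1\}$, and $H_k<\min(d_{k-1},d_k)$. If $n\le3$, we get a positive solution by taking $\delta_2>0$ small. Now set
$$u_1=\frac{\delta_1}{d_1},\qquad u_n=1-\frac{\delta_n}{d_{n-1}},\qquad u_i=\frac{d_{i-1}}{d_{i-1}+d_i}\quad(2\le i\le n-1).$$
These numbers lie in $(0,1)$ and define $\pi$ through (2). They satisfy $\delta_i\le K_i$ for all $i$, so Step 1 applies. ∎

### Proof of Corollary 1

For $j=i+1$, inequality (6) reads $d_i\le H_i+H_{i+1}$, which simplifies to $d_i^2\le d_{i-1}d_{i+1}$. Next, (A.2) and $\delta_i\le H_i$ give $F(t_{i+1})\le H_i/d_i$ and $1-F(t_{i-1})\le H_i/d_{i-1}$. These are the stated bounds. ∎

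### Proof of Theorem 3(i)

The function $\delta$ is convex and $1$-Lipschitz, and $2u_i-1$ is a subgradient at $t_i$. We also have
$$\delta(x)\ge|x-y_i|\qquad(x\in I_i). \tag{A.4}$$
Between $y_i$ and a finite endpoint of $I_i$, this follows from the Lipschitz bound at that endpoint. For $x\ge y_0$ or $x\le y_n$, it follows from $\delta(x)\ge|x-\mu|-V$.

*Step 1: interlacing.* By (2) and (A.3),
$$\frac{\pi_{i+1}}{\pi_i}\le\frac{\delta_i}{\delta_{i+1}}\le\frac{\pi_i}{\pi_{i-1}} .$$
Hence $\pi$ is unimodal, $\pi_{i-1}\delta_i$ is nondecreasing in $i$, and $\pi_i\delta_i$ is nonincreasing in $i$. Fix $j$ with $\pi_j=M$, and put
$$c=\max_{1\le i\le n}\min(\pi_{i-1},\pi_i)\,\delta_i .$$
The two monotonicity properties give $\min(\pi_{i-1},\pi_i)\delta_i\le\max(\pi_{k-1},\pi_k)\delta_k$ for all $i$ and $k$. Therefore $w_i:=c/\delta_i$ lies between $\pi_{i-1}$ and $\pi_i$ for every $i$. With $w_0=w_{n+1}=0$, we obtain
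$$w_i\le\pi_i\le w_{i+1}\quad(i<j),\qquad w_{i+1}\le\pi_i\le w_i\quad(i>j). \tag{A.5}$$
The same properties show that $c=\pi_{j-1}\delta_j$ with $j\ge1$, or $c=\pi_{j+1}\delta_{j+1}$ with $j\le n-1$.

*Step 2: a lower bound on $\delta$.* If $c=\pi_{j-1}\delta_j$, the supporting line at $t_j$ gives
$$\delta(y_j)\ge2(1-u_j)\delta_j=\frac{2c}{\pi_{j-1}+\pi_j}\ge\frac cM .$$
In the other case, the supporting line at $t_{j+1}$ gives the same bound. Adding (A.4) to $\delta(x)\ge\delta(y_j)-|x-y_j|$ shows that $\delta\ge c/(2M)$ on $I_j$.

We have $u_j\ge1/2\ge u_{j+1}$ whenever these are defined. So $\delta$ is nondecreasing to the right of $I_j$ and nonincreasing to its left. Therefore
$$\min_{\mathbb R}\delta\ge\frac c{2M}>0. \tag{A.6}$$
Since $\delta$ grows linearly, $\delta^{-2}$ is integrable, and $2\Psi-1\in\mathcal R$.

*Step 3: the mass of each band.* Put $\nu_i=\frac c2\int_{I_i}\delta^{-2}$ and $\ell_i=\inf_{I_i}\delta$. Then
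$$\frac{w_i+w_{i+1}}2\le\nu_i\le\frac{2c}{\ell_i}-\frac{w_i+w_{i+1}}2. \tag{A.7}$$
For the lower bound on a finite band, replace $\delta$ by its chord. The integral becomes $d_i/(\delta_i\delta_{i+1})=1/\delta_i+1/\delta_{i+1}$. On an infinite band, use the Lipschitz upper bound from its finite endpoint. For the upper bound in (A.7), use (A.4) and integrate $\max(\ell_i,|x-y_i|)^{-2}$ over $I_i$.

For $i\ne j$, the function $\delta$ is monotone on $I_i$, so $c/\ell_i=\max(w_i,w_{i+1})$. Then (A.5) and (A.7) give
$$-\tfrac12|w_{i+1}-w_i|\le\nu_i-\pi_i\le\tfrac32|w_{i+1}-w_i| .$$
The sum of $|w_{i+1}-w_i|$ over $i\ne j$ telescopes to $2W$, where $W=(w_j+w_{j+1})/2\le M$. For $i=j$, (A.6) and (A.7) give $W-M\le\nu_j-\pi_j\le3M-W$. Summing, we find
$$\sum_i(\pi_i-\nu_i)^+\le M,\qquad\sum_i(\nu_i-\pi_i)^+\le5M. \tag{A.8}$$

*Step 4: normalization.* Let $Z=\sum_i\nu_i$. If $Z\ge1$, then $\sum(\nu_i/Z-\pi_i)^+\le5M$. If $Z\le1$, then $\sum(\pi_i-\nu_i/Z)^+\le M$. So $\nu/Z$ and $\pi$ are within $5M$ in total variation.

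For $x\in I_k$, the number $\Psi(x)$ lies between $\sum_{i<k}\nu_i/Z$ and $\sum_{i\le k}\nu_i/Z$. Hence
$$-5M\le\Psi(x)-B(x)\le5M+\pi_k .$$
Since $r(x)=2B(x)+\pi_k-1$, the error is at most $10M+\pi_k\le11M$. At a threshold, $r$ lies between its one-sided limits and $\Psi$ is continuous, so the bound holds there too. ∎

### Proof of Theorem 3(ii)

*Necessity.* Suppose that response curves converge uniformly to a continuous function $R$. Their largest steps tend to zero, so $M\to0$. By part (i), $R$ is a uniform limit of members of $\mathcal R$. In particular, $(1-R)/2$ is a continuous distribution function.

We use two results of Borell (1974, 1975). A probability law on $\mathbb R$ other than a point mass is $(-1)$-concave if and only if it has a density $\rho$ with $\rho^{-1/2}$ convex. Weak limits of $(-1)$-concave laws are $(-1)$-concave. Together they give $R\in\mathcal R$.

*Sufficiency.* Let $R\in\mathcal R$ have density $\rho=g^{-2}$. Choose an interval $J=[\alpha,\beta]$ in the interior of $\{g<\infty\}$ whose $\rho$-mass is close to one. On $J$, the convex function $g$ is Lipschitz and lies between positive constants.

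For small $\eta>0$, the map $x\mapsto x+\eta g(x)$ is strictly increasing on $J$. Start from $t_1=\beta$ and solve
$$t_{i+1}+\eta g(t_{i+1})=t_i-\eta g(t_i)$$
for as long as a solution exists in $J$. The process stops at a point $t_n=\alpha+O(\eta)$, with $n$ of order $1/\eta$.

Put $\delta_i=\eta g(t_i)$, so that $\delta_i+\delta_{i+1}=d_i$. The numbers
$$p_i=\frac{\delta_i}{d_i}=\frac12+\frac\eta2\,\frac{g(t_i)-g(t_{i+1})}{t_i-t_{i+1}}$$
are nonincreasing in $i$, by convexity. So (A.3) holds with $u_1=p_1$ and $u_i=p_{i-1}$ for $i\ge2$, and the corresponding pair $(t,\pi)$ is attainable.

By (2), $\pi_i$ is proportional to $1/g(t_i)$ for $i\ge1$, and $\pi_0/\pi_1=\delta_2/\delta_1$ is bounded. Thus $M=O(\eta)$. Since $d_i=2\eta g(t_i)(1+O(\eta))$, the weights $\pi_i$ are proportional to $\rho(t_i)d_i(1+O(\eta))$ for $1\le i\le n-1$. The sums in (3) are therefore normalized Riemann sums. As $\eta\to0$, the response converges uniformly to the member of $\mathcal R$ whose density is $\rho$ conditioned on $J$. Letting $J$ increase completes the proof. ∎

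### Proof of Theorem 4

Write $\delta=\varepsilon+U$, where
$$\varepsilon=\mathbf E|\lambda-m|-V,\qquad U(x)=\int_m^x(2F-1).$$
The function $U$ is convex, does not depend on $n$, and satisfies $U(m+x)\sim fx^2$ as $x\to0$. Hence $U(m+x)\ge c_0\min(x^2,|x|)$ for some $c_0>0$. Theorem 3 gives $\varepsilon>0$. By (A.1),
$$n\varepsilon\le\sum_i\delta_i=V\le\mathbf E|\lambda-m|, \tag{A.9}$$
so $\varepsilon\to0$.

*The shape.* Put $\omega=\sqrt{\varepsilon/f}$. Then $\delta(m+\omega z)/\varepsilon\to1+z^2$, and this ratio is at least $1+c_0z^2/f$ for $|\omega z|\le1$. The region $|x-m|>1$ contributes only $O(1)=o(\omega/\varepsilon^2)$ to $\int\delta^{-2}$. Dominated convergence gives
$$2\Psi(m+\omega z)-1\to-T(z)\quad\text{uniformly in }z. \tag{A.10}$$
It also gives, for every fixed $N=(m-\zeta,m+\zeta)$ with $0<\zeta\le1$,
$$\int_N\frac{dx}{\delta(x)}\sim\frac{\pi\omega}\varepsilon=\frac\pi{f\omega}. \tag{A.11}$$

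*The scale.* Fix $\eta\in(0,1/4)$, and choose $N$ so that $|2F-1|\le\eta$ on $N$. Outside $N$, the function $\delta$ is bounded below by a positive constant independent of $n$. By (A.9), only $O(1)$ thresholds lie outside $N$. So $n-O(1)$ bands are contained in $N$, and at most two other bands meet $N$.

On a band contained in $N$, the function $\delta$ is $\eta$-Lipschitz. The length $\delta_i+\delta_{i+1}$ of the band lies between twice the minimum and twice the maximum of $\delta$ on it. Hence the minimum is at least $1-2\eta$ times the maximum, and
$$2(1-2\eta)\le\int_{I_i}\frac{dx}\delta\le\frac2{1-2\eta}.$$
By (A.4) and $\delta\ge\varepsilon$, each other band contributes $O(\log(1/\varepsilon))=o(1/\omega)$ to (A.11). Letting $n\to\infty$ and then $\eta\to0$ yields $2n\sim\pi/(f\omega)$. Thus $\omega\sim\pi/(2fn)$.

*The step size.* Keep $\eta$ and $N$ as above. Thresholds to the right of $N$ have $u_i>1/2$, and those to its left have $u_i<1/2$. So the mode of $\pi$ belongs to the block of states joined by the thresholds in $N$. This block has $n-O(1)$ states. Within it, the ratio of neighboring probabilities, taken in either order, is at least $\xi=(1-\eta)/(1+\eta)$. Therefore $1\ge M(1+\xi+\dots+\xi^L)$ with $L\to\infty$, and $\limsup M\le1-\xi$. Since $\eta$ is arbitrary, $M\to0$.

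The theorem now follows from Theorem 3(i), (A.10) and the asymptotics of $\omega$. ∎

### Proof of Theorem 5

*Reduction to the lossless model.* The verification step of Lemma 1 still applies. Indeed, the stage reward is concave in $v$ because $b\le a$, and the maximal gain in state $i$ is $(t_{i+1}-a)^++(b-t_i)^+$.

Put $p(x)=\Pr(a\le x)$, $q(x)=\Pr(b>x)$ and $p_\circ=\sup_x\min(p(x),q(x))$. Our assumption gives $p_\circ>0$. Since $p$ is nondecreasing and $q$ is nonincreasing, $p_\circ$ lies between $p(x)$ and $q(x)$ for every $x$. Thus
$$p+q\ge p_\circ,\qquad|p+q-2p_\circ|\le|p-q|. \tag{A.12}$$
The function $\varphi=P-C$ has derivative $p+q$ almost everywhere, so it is an increasing bi-Lipschitz bijection of $\mathbb R$. Define
$$\tilde F(\varphi(x))=\frac{p(x)}{p(x)+q(x)} .$$
This is the distribution function of a bounded, non-constant price. We mark the quantities of the corresponding lossless model with tildes. A change of variables gives $\tilde P\circ\varphi=P$ and $\tilde C\circ\varphi=C$. Hence $t$ solves (1) exactly when $\varphi(t)$ solves it for $\tilde F$.

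Lemma 1 therefore carries over, with $\tilde V=V$ and $\tilde\delta\circ\varphi=\delta$. With $\theta_i=1$, both chains satisfy $\pi_i/\pi_{i-1}=p(t_i)/q(t_i)$. So they have the same stationary law, and $B=\tilde B\circ\varphi$ and $S=\tilde S\circ\varphi$.

*Part (i).* Let $\bar p_i$ and $\bar q_i$ be the averages of $p$ and $q$ over $I_i$. As in (A.2), $\delta_i=d_i\bar p_i$ and $\delta_{i+1}=d_i\bar q_i$. Hence
$$d_{i+1}/d_i=\bar q_i/\bar p_{i+1}.$$
The bands move left as $i$ grows, so this ratio is nondecreasing. The gaps are thus log-convex.

Conversely, let the gaps be log-convex and let $2\kappa\ge t_1-t_n$. For this construction, choose finite $d_0$ and $d_n$ so that $d_0,\dots,d_n$ is log-convex. Define
$$F(x)=\begin{cases}\eta,& t_n-d_n-\kappa\le x<t_n+\kappa,\\ 1-\eta\,d_{i+1}/d_i,& t_{i+1}+\kappa\le x<t_{i+1}+d_i+\kappa,\quad0\le i\le n-1,\end{cases}$$
with $F=0$ to the left and $F=1$ to the right. For small $\eta>0$, this is a distribution function. Integrating $p(x)=F(x-\kappa)$ and $q(x)=1-F(x+\kappa)$ gives
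$$P(t_i)=\eta(d_i+\dots+d_n),\qquad C(t_i)=\eta(d_1+\dots+d_i).$$
Both are positive, so the profitability assumption holds. They satisfy (1), so $t$ is the bid curve.

*Part (ii).* Convexity of $\delta$ is clear, and positivity follows from the reduction. Apply the proof of Theorem 3(i) to $\tilde F$. It yields (A.6), and it yields (A.8) for
$$\nu_i=\frac c2\int_{I_i}(p+q)\,\delta^{-2}.$$
Put $\nu_i'=c\,p_\circ\int_{I_i}\delta^{-2}$. Since $\delta'=p-q$ almost everywhere, (A.12) and (A.6) give
$$\sum_i|\nu_i-\nu_i'|\le\frac c2\int_{\mathbb R}\frac{|\delta'|}{\delta^2}=\frac c{\min\delta}\le2M .$$
So (A.8) holds for $\nu'$ with the bounds $3M$ and $7M$. As in Step 4 of that proof, the normalized $\nu'$ is within $7M$ of $\pi$ in total variation. The band containing $x$ adds at most $M$ to each error, which gives $8M$.

*Part (iii).* Here $p(m)=q(m)=p_*$ and $\varphi'(m)=2p_*$. The derivative of $p/(p+q)$ at $m$ is $\bar f/(2p_*)$. Hence $\tilde F(\varphi(m))=1/2$, and $\tilde F$ has derivative $\tilde f=\bar f/(4p_*^2)$ at $\varphi(m)$. For each fixed $z$,
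$$\frac{2\tilde fn}\pi\big(\varphi(m+\omega_nz)-\varphi(m)\big)\to z .$$
Theorem 4 applies to $\tilde F$, and $|\tilde B+\tilde S-1|\le M\to0$. Therefore
$$B(m+\omega_nz)\to\frac{1-T(z)}2,\qquad S(m+\omega_nz)\to\frac{1+T(z)}2 .$$
These functions are monotone with values in $[0,1]$, and their limits are continuous with range $(0,1)$. The convergence is thus uniform in $z$. Substituting into $r(x)=B(x+\kappa)-S(x-\kappa)$ finishes the proof. ∎
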